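# The Price of the Expxorcist: Time–Sample Trade-offs for Nonparametric Graphical Models Via Lifted Power Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Expxorcist graphical model, each node-conditional distribution is an exponential family with unknown sufficient statistics. We study how running time trades against sample size for bounded-degree models on the unit cube, with β-Hölder potentials of any fixed order r. We give estimators whose effective dimension decreases continuously from r/2, in polynomial time, to the minimax value 1, in subexponential time. Because statistics are shared between cliques, the computational penalty is paid only once: when the sample is large enough to reveal the statistics of every node, the one-dimensional rate is attained in polynomial time. The upper bounds need no curvature condition or warm start. For r ≥ 3, the exponents are optimal throughout the trade-off, conditionally on the conjectured time–sample threshold for noisy XOR with vanishing bias.

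## 1 Introduction

Consider a random vector $X\in[0,1]^p$ with a positive density $f$, and suppose that $\log f$ is a sum of potentials, each involving at most $r$ coordinates. We wish to estimate the potentials from $n$ independent samples, without knowing the conditional independence graph.

Graphical structure removes only part of the curse of dimensionality. For Lipschitz densities on a known graph with largest clique size $r$, Vandermeulen, Tai and Aragam [22] obtain the rate $n^{-1/(2+r)}$, up to logarithms, with an intractable estimator. Suggala, Kolar and Ravikumar [19], building on [26], proposed a further assumption: every node-conditional is an exponential family, with sufficient statistics to be learned from data. They called the resulting class the Expxorcist. It allows cliques of any order, but their analysis is for pairwise models with known base measures. It gives a one-dimensional rate for stationary points near the truth, under a restricted strong convexity assumption. This leaves open whether the exponential family assumption by itself removes the statistical and the computational obstacles to density estimation.

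Three other lines of work bear on this question. Interaction screening [24, 23, 18], whose loss is related to that of [10], learns graphical models efficiently when finitely many statistics are given. Low rank assumptions on the density itself improve nonparametric rates [21], with efficient estimators in the bivariate case [5]. Finally, low rank tensor problems show gaps between statistical and efficient estimation [2, 6, 13]. For a planted rank-one signal in Gaussian or XOR noise, subexponential algorithms interpolate across the gap [3, 16, 25, 8], and very precise versions are now known [12, 14, 15, 17]. Heavy-tailed noise with independent entries is treated in [1]. These analyses do not cover the tensors that arise here, which have dependent noise, arbitrary factors and only approximately low rank.

We show that, with a time budget indexed by an integer $\ell$, accuracy $\alpha$ is attained with

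$$
n\approx\alpha^{-2-1/\beta}+\max(\alpha,\vartheta)^{-2-r/(2\beta)}\,\ell^{\,1-r/2}\tag{1}
$$

samples, up to logarithmic factors. Constant $\ell$ corresponds to polynomial time. The parameter $\vartheta\ge0$ measures how strongly each statistic appears in all the interactions of its node taken together. The first term is the cost of one univariate function, and is necessary for every estimator. For $r\ge3$, the exponent of the second is necessary under a noisy XOR conjecture.

The upper bound rests on two results. One is a tensor estimator that attains the subexponential trade-off, up to a logarithm, assuming only bounded covariance. The other is a reweighting scheme that reduces the graphical model to such tensor problems.

## 2 Densities with Exponential Family Conditionals

Let $P_s$ integrate out $x_s$ against Lebesgue measure, and let $Q_A=\prod_{s\in A}(I-P_s)$. A function $g(x_A)$ is *centred* if $Q_Ag=g$. A positive continuous density has a unique orthogonal decomposition

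$$
\log f(x)=\text{const}+\sum_{A\neq\emptyset}\eta_A(x_A)
$$

into centred potentials. Two nodes are adjacent in its conditional independence graph exactly when some nonzero $\eta_A$ involves both.

**Definition 1.** *Fix integers $r\ge2$ and $d,k\ge1$, and reals $\beta,\lambda>0$. The class $\mathcal E$ consists of the positive continuous densities on $[0,1]^p$ such that:*

1. *For every $s$, $f(x_s\mid x_{-s})=\exp\{B_s(x_s)^\top E_s(x_{-s})+C_s(x_s)+D_s(x_{-s})\}$, where $B_s,E_s$ take values in $\mathbb R^k$. All four functions are unknown.*
2. *$\eta_A=0$ for $|A|>r$, and the graph has maximum degree at most $d$.*
3. *Every $\eta_A$ has β-Hölder norm (including its supremum norm) at most $\lambda$.*

Define the operator

$$
M_s:(y_A)_A\mapsto\sum_{A\ni s,\ |A|\ge2}\int\eta_A(\cdot,x_{A\setminus s})\,y_A(x_{A\setminus s})\,dx_{A\setminus s}
$$

from the direct sum of the spaces $L^2([0,1]^{A\setminus s})$ to $L^2[0,1]$, and call its range $U_s$.

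For $|A|\ge2$, each section $\eta_A(\cdot,x_{A\setminus s})$ is an integral of functions of the form $(I-P_s)[\log f(\cdot,y)-\log f(\cdot,y')]$. By condition 1, these are continuous mean-zero functions in the span of $1$ and the coordinates of $B_s$. Hence

$$
\dim U_s\le k,\qquad \eta_A\in\bigotimes_{s\in A}U_s\quad\text{for }|A|\ge2.\tag{2}
$$

The *visibility* of $f$ is the smallest nonzero singular value among all the $M_s$, or $\infty$ if they all vanish. We write $\mathcal E(\vartheta)$ for the densities in $\mathcal E$ with visibility at least $\vartheta$, so $\mathcal E(0)=\mathcal E$.

When $k=1$, equation (2) is the form $\eta_A=\theta_A\prod_{s\in A}B_s$ of [19], with $B_s$ centred and of unit norm. The squared visibility is then the minimum, over non-isolated nodes $s$, of $\sum_{A\ni s,|A|\ge2}\theta_A^2$. One strong interaction per node makes it large, however weak the others are.

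**Notation:** Constants $C,c$ depend only on $r,d,k,\beta,\lambda$. The Euclidean, Frobenius and Lebesgue $L^2$ norms are all written $\|\cdot\|$, and $\|g\|_f^2=\mathbb E\,g(X)^2$. For a tensor $T$, $\operatorname{dist}_k(T)$ is its distance to the tensors whose unfoldings along every single mode have rank at most $k$. Running times count operations on real numbers.

## 3 Low Rank Tensor Estimation under Bounded Covariance

View an order-$r$ tensor as an $m\times m^{r-1}$ matrix by singling out one mode, and fix $1\le\ell\le m$. Let $S$ be the orthogonal projector onto the symmetric subspace of $(\mathbb R^m)^{\otimes\ell}$. Let $S'=S^{\otimes(r-1)}$ act on

$$
(\mathbb R^{m^{r-1}})^{\otimes\ell}\cong\big((\mathbb R^m)^{\otimes\ell}\big)^{\otimes(r-1)}.
$$

Thus $S'$ symmetrizes each remaining mode separately. Put $\mu=2m/\ell$ and $L=\lceil\log\mu\rceil$.

**Lifted power iteration:** The input is $2\ell L$ independent tensors with a common mean $T$ and covariance at most $\sigma_0^2I$.

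1. Add independent $N(0,\sigma_0^2)$ noise to every entry of every input.
2. Draw $v_0$ uniformly from the unit sphere of the symmetric subspace.
3. For $t=1,\dots,L$, take $2\ell$ unused tensors $Y_i,Y_i'$ and set
$$
v_t=S\,(Y_1\otimes\cdots\otimes Y_\ell)\,S'\,(Y_1'\otimes\cdots\otimes Y_\ell')^\top v_{t-1}.\tag{3}
$$
4. Choose $t\in\{1,\dots,L\}$ uniformly and view $v_t$ as an $m\times m^{\ell-1}$ matrix. Sample a column with probability proportional to its squared norm, and return its normalization $w$.

Symmetrized tensor powers come from [3, 16, 8], and power iteration with noisy updates is studied in [7]. The new ingredient is the analysis, which compares two bounds on the growth of $\mathbb E\log\|v_t\|^2$ and needs no matrix concentration. Repeating the iteration on residuals gives the following theorem, proved in Appendix A.

**Theorem 2.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. in $(\mathbb R^m)^{\otimes r}$, with mean $T$ satisfying $\|T\|\le1$ and covariance at most $I$. For $1\le\ell\le m$ and $0<\zeta\le1$, there is a randomized estimator that uses*

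$$
n\le C\zeta^{-2}\Big\{m\,(m/\ell)^{r/2-1}\log(em/\ell)+\log^r(2/\zeta)\Big\}
$$

*samples, runs in time $n^Cm^{C\ell}$, and satisfies*

$$
\mathbb E\|\hat T-T\|^2\le C\{\operatorname{dist}_k(T)^2+\zeta^2\}.
$$

*Here $C$ depends only on $r$ and $k$.*

The order may be odd or even. No incoherence, eigengap, or independence between entries is required.

## 4 Estimation of the Potentials Via Screening

Let $V$ be the space of mean-zero polynomials of degree at most $m$ on $[0,1]$, with orthonormal basis $\phi=(\phi_1,\dots,\phi_m)$. Let $\Pi_A$ be the orthogonal projector onto $V^{\otimes A}$, and put $\Phi_A(x)=\bigotimes_{s\in A}\phi(x_s)$. We identify elements of $V^{\otimes A}$ with their coefficient tensors.

**Pilot:** Convex programs based on interaction screening give estimates $\eta_A^0$ with small constant uniform error. This takes $O(\log p)$ samples.

**Screened tensors:** Given current estimates $(g_F)$, define for every $|A|\le r$

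$$
\chi_A(x)=\exp\Big\{-\sum_{F\cap A\ne\emptyset}g_F(x_F)\Big\},\qquad
\xi=\Pi_Ag_A+\hat z_A^{-1}\chi_A(X)\,\Phi_A(X).\tag{4}
$$

Here $\hat z_A$ is an empirical mean of $\chi_A$, computed once at the pilot on separate data. If $g$ were exact, weighting by $\chi_A$ would make $X_A$ uniform and independent of the other coordinates. In general, $\mathbb E\xi$ equals $\Pi_A\eta_A$ up to second-order errors and errors from strict supersets of $A$.

**Algorithm:** We repeatedly estimate every $\eta_A$ from fresh copies of (4) using Theorem 2. Each round halves the error. Once the error is a small fraction of $\vartheta$, the estimates determine every $U_s$ up to a constant angle. From then on, linear projections replace the lifted iteration. Appendix B gives the details.

## 5 Statistical and Computational Properties

**Theorem 3.** *Let $0<\alpha\le1$, $0\le\vartheta\le1$ and $0<\delta\le1/2$. Put $\bar\alpha=\max(\alpha,\vartheta)$, and let $1\le\ell\le\bar\alpha^{-1/\beta}$ be an integer. Suppose*

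$$
n\ge C\Big\{\alpha^{-2-1/\beta}+\bar\alpha^{-2-r/(2\beta)}\,\ell^{\,1-r/2}\log\frac{e\bar\alpha^{-1/\beta}}{\ell}\Big\}\log\frac p\delta .
$$

*There is an estimator, given these parameters and those of Definition 1, that runs in time $p^{O(r)}n^C(2/\bar\alpha)^{C\ell}$ and has the following guarantee. For every $f\in\mathcal E(\vartheta)$, with probability at least $1-\delta$,*

$$
\max_A\|\hat\eta_A-\eta_A\|\le\alpha,\qquad \hat\eta_A=0\text{ whenever }\eta_A=0,
$$

*and the density $\hat f\propto\exp\sum_A\hat\eta_A$ satisfies $\mathrm{KL}(f\,\|\,\hat f)\le Cp^2\alpha^2$.*

In particular, the graph is recovered exactly if every edge lies in a set $A$ with $\|\eta_A\|>\alpha$.

For $\gamma\in[0,1]$, define the effective dimension

$$
\kappa=\kappa(\gamma)=\gamma+(1-\gamma)\,r/2.
$$

The choices $(\vartheta,\ell)=(0,\lfloor\alpha^{-\gamma/\beta}\rfloor)$ and $\ell=1$ give the two parts of the next corollary.

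**Corollary 4.** *The guarantee of Theorem 3 holds in each of the following cases.*

*(a) On all of $\mathcal E$, in time $p^{O(r)}n^C(2/\alpha)^{C\alpha^{-\gamma/\beta}}$, with $C\alpha^{-2-\kappa/\beta}\log(2/\alpha)\log(p/\delta)$ samples. For $\gamma=1$ the factor $\log(2/\alpha)$ can be dropped.*

*(b) On $\mathcal E(\vartheta)$ with $\vartheta>0$, in polynomial time, with*

$$
C\{\alpha^{-2-1/\beta}+\vartheta^{-2-r/(2\beta)}\log(2/\vartheta)\}\log(p/\delta)
$$

*samples.*

Up to logarithms, part (a) gives the rate $n^{-\beta/(2\beta+\kappa)}$ in time $\exp(n^{\gamma/(2\beta+\kappa)})$. In part (b), the term whose exponent involves $r$ does not depend on the target accuracy.

We turn to lower bounds. A *noisy $r$-XOR equation* with bias $\rho$ is a pair $(a,y)$, with $a$ uniform on $[m]^r$ and $y\in\{\pm1\}$. Under the null, $y$ is an independent fair sign. Under the planted law,

$$
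\mathbb E[y\mid a]=\rho\prod_{s=1}^r\sigma_{s,a_s},
$$

where $\sigma\in\{\pm1\}^{r\times m}$ is a uniform secret. The equations are independent given $\sigma$.

**Assumption 1** (for given $r\ge3$, $\beta>0$ and $0\le\gamma<1$). *Let $\rho=m^{-\beta}$. For every $\epsilon>0$, no randomized algorithm using time $m^{O(m^\gamma)}$ and $m^{2\beta+\kappa-\epsilon}$ equations is correct with probability at least $2/3$ under both laws for all large $m$.*

Below, an estimator has *accuracy $u$* on a class if $\max_A\|\hat\eta_A-\eta_A\|\le u$ with probability at least $0.9$ for each density in the class. Its time bound also applies to evaluating its output at a point.

**Theorem 5.** *Fix $p\ge r$ and $d\ge r-1$.*

*(a) For $\alpha,\vartheta\le c$, every estimator with accuracy $\alpha$ on $\mathcal E(\vartheta)$ needs $n\ge c\alpha^{-2-1/\beta}$.*

*(b) Suppose Assumption 1 holds, and let $\epsilon>0$. No algorithm has accuracy $u$ on $\mathcal E(u)$, for all small $u$, using time $(1/u)^{O(u^{-\gamma/\beta})}$ and $u^{-2-\kappa/\beta+\epsilon}$ samples. If $\beta\ge r/4$, the same holds for deciding, with probability $0.9$, whether the graph of $f\in\mathcal E(u)$ is empty.*

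Accuracy $\alpha$ on $\mathcal E(\vartheta)$ implies accuracy $\bar\alpha$ on $\mathcal E(\bar\alpha)$. So parts (a) and (b) match the exponents of the two terms in (1), with $\ell\approx\bar\alpha^{-\gamma/\beta}$.

**Discussion on Assumption 1:** The assumption is unproved. It asserts that the threshold $n\rho^2\approx m^{r/2}/\ell^{r/2-1}$ cannot be beaten by a polynomial factor. Algorithms and low-degree lower bounds at this threshold appear in [15, 17]. See also [4] for reductions, and [11] for sum-of-squares bounds in the classical setting. Our multipartite version follows from the usual one by splitting the variables into $r$ groups and keeping the equations that meet every group.

A weaker bound follows from the classical conjecture that $m^{r/2-\epsilon}$ equations of *constant* bias are hard in polynomial time. Under that conjecture, polynomial-time accuracy $u$ on $\mathcal E(u)$ is impossible with $u^{-1-r/(2\beta)+\epsilon}$ samples (Appendix C). The exponent still grows linearly in $r$.

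## 6 Connections to Smooth Normalized Statistics

Definition 1 places smoothness on the potentials, so a weak interaction may involve rapidly varying normalized statistics. The hard instances of Theorem 5(b) are of this kind. The Sobolev condition in [19] is closer to requiring that the normalized statistics themselves be smooth.

Suppose accordingly that every $u\in U_s$ has β-Hölder norm at most $C\|u\|$. Then polynomials of some constant degree capture half the norm of every such $u$. Lemma 9 and Proposition 8 below give accuracy $\alpha$ in polynomial time from $C\alpha^{-2-1/\beta}\log(p/\delta)$ samples, for every fixed $r$. The computational difficulty therefore lies in finding a first direction correlated with each statistic.

## 7 Conclusion

For bounded-degree models with Hölder potentials, exponential family conditionals reduce the statistical dimension to one. Under the noisy XOR conjecture, the dimension attainable with limited time is $\kappa(\gamma)$, and the penalty stops growing once all statistics are visible. We have not optimized the dependence on $d,k,\lambda$ or the logarithmic factors. For $\beta<r/4$, our computational lower bound concerns estimation only, and the corresponding question for graph recovery remains open.

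## References

[1] A. Auddy, M. Yuan. On estimating rank-one spiked tensors in the presence of heavy tailed errors. arXiv:2107.09660.

[2] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

[3] V. Bhattiprolu, V. Guruswami, E. Lee. Sum-of-squares certificates for maxima of random tensors on the sphere. RANDOM, 2017.

[4] G. Bresler, A. Harbuzova. Average-case reductions for k-XOR and tensor PCA. arXiv:2601.19016.

[5] J. Chhor, O. Klopp, A. Tsybakov. Generalized multi-view model: Adaptive density estimation under low-rank constraints. arXiv:2404.17209.

[6] D. Foster, A. Risteski. Sum-of-squares meets square loss: Fast rates for agnostic tensor completion. arXiv:1905.13283.

[7] M. Hardt, E. Price. The noisy power method: A meta algorithm with applications. NIPS, 2014.

[8] M. Hastings. Classical and quantum algorithms for tensor principal component analysis. Quantum, 2020.

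[9] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[10] Y. Jeon, Y. Lin. An effective method for high-dimensional log-density ANOVA estimation, with application to nonparametric graphical model building. Statistica Sinica, 2006.

[11] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.

[12] P. Kothari, J. Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061.

[13] C. Lee, M. Wang. Statistical and computational rates in high rank tensor estimation. arXiv:2304.04043.

[14] Z. Li. A smooth computational transition in tensor PCA. arXiv:2509.09904.

[15] S. Mao. Near optimal algorithms for noisy k-XOR under low-degree heuristic. arXiv:2604.10457.

[16] P. Raghavendra, S. Rao, T. Schramm. Strongly refuting random CSPs below the spectral threshold. STOC, 2017.

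[17] A. Schmidhuber, M. Hastings. The Kikuchi hierarchy is sharp for kXOR. arXiv:2607.29672.

[18] A. Shah, D. Shah, G. Wornell. On learning continuous pairwise Markov random fields. arXiv:2010.15031.

[19] A. Suggala, M. Kolar, P. Ravikumar. The Expxorcist: Nonparametric graphical models via conditional exponential densities. NIPS, 2017.

[20] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] R. Vandermeulen, A. Ledent. Beyond smoothness: Incorporating low-rank analysis into nonparametric density estimation. arXiv:2204.00930.

[22] R. Vandermeulen, W. M. Tai, B. Aragam. Dimension-independent rates for structured neural density estimation. arXiv:2411.15095.

[23] M. Vuffray, S. Misra, A. Lokhov. Efficient learning of discrete graphical models. arXiv:1902.00600.

[24] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. arXiv:1605.07252.

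[25] A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. arXiv:1904.03858.

[26] E. Yang, P. Ravikumar, G. Allen, Z. Liu. On graphical models via univariate exponential family distributions. arXiv:1301.4183.

# Supplementary Material

## A Proof of Theorem 2

### A.1 Finding one direction

**Lemma 6.** *There is $\varepsilon=\varepsilon(r,k)\in(0,1)$ with the following property. If*

$$
\operatorname{dist}_k(T)^2\le\varepsilon\|T\|^2\quad\text{and}\quad 0<2\sigma_0^2\mu^{r/2}\le\varepsilon\|T\|^2,
$$

*then the lifted power iteration returns $w$ with $\mathbb E\|w^\top T\|^2\ge\frac{\varepsilon}{2k}\|T\|^2$.*

*Proof.* By scale invariance, assume $\|T\|=1$. Put $\sigma^2=2\sigma_0^2$, which bounds the covariance of each $Y_i$. Constants in this proof do not depend on $\varepsilon$.

Let $P$ project onto the eigenvectors of $TT^\top$ with eigenvalue at least $\varepsilon/k$. Set

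$$
\Lambda=I-P+\varepsilon P,\qquad \Gamma=T^\top\Lambda T.
$$

The eigenvalues of $TT^\top$ beyond the first $k$ sum to at most $\varepsilon$. Therefore $\operatorname{tr}((I-P)TT^\top)\le2\varepsilon$ and $\operatorname{tr}\Gamma\le3\varepsilon$.

**(a) Contraction of a weighted norm.** We claim that one step of (3), from a fixed unit vector $v$ to $v'$, satisfies

$$
\mathbb E\langle v',\Lambda^{\otimes\ell}v'\rangle\le(12e^r\varepsilon)^\ell.\tag{5}
$$

The left side is the expected squared norm of a multilinear function of independent tensors. It is therefore monotone in each of their covariances. So we may assume $Y_i=T+Z_i$ with i.i.d. $N(0,\sigma^2)$ noise entries, and likewise for $Y_i'$.

Write $\mathbf Y=\bigotimes_iY_i$ and $\mathbf Y'=\bigotimes_iY_i'$. By independence, the left side of (5) equals

$$
\operatorname{tr}\Big(\mathbb E[\mathbf Y^\top S\Lambda^{\otimes\ell}S\,\mathbf Y]\;S'\;\mathbb E[\mathbf Y'^\top vv^\top\mathbf Y']\;S'\Big).\tag{6}
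$$

For $J\subseteq[\ell]$ with $|J|=j$, a superscript $J$ denotes a tensor product over the slots in $J$. Let $S_J$ symmetrize those slots. Its rank is

$$
N_j=\binom{m+j-1}{j}\le\frac{(2m)^j}{j!}\le e^\ell\mu^j.
$$

We have $S\preceq S_J\otimes I$, both projectors commute with $\Lambda^{\otimes\ell}$, and $\Lambda\preceq I$. Hence $S\Lambda^{\otimes\ell}S\preceq S_J\otimes\Lambda^{J^c}$.

Expand $\mathbf Y=\sum_JZ^J\otimes T^{J^c}$. Cross terms have mean zero, and $\mathbb E[(Z^J)^\top HZ^J]=\sigma^{2j}\operatorname{tr}(H)I$ for every matrix $H$. It follows that

$$
\mathbb E[\mathbf Y^\top S\Lambda^{\otimes\ell}S\,\mathbf Y]\preceq\sum_J\sigma^{2j}N_j\;I^J\otimes\Gamma^{J^c},
$$

$$
\mathbb E[\mathbf Y'^\top vv^\top\mathbf Y']=\sum_{J}\sigma^{2j}\;I^{J}\otimes\Omega_{J}.
$$

Here $\Omega_J=(T^{J^c})^\top\operatorname{tr}_J(vv^\top)T^{J^c}$, with $\operatorname{tr}_J$ the partial trace. It is positive semidefinite with trace at most one.

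Let $\Omega$ be any positive semidefinite operator on the slots $J^c$. Then $S'(I^J\otimes\Omega)S'$ has operator norm at most $\operatorname{tr}\Omega$. Its trace is at most $N_j^{r-1}\operatorname{tr}\Omega$, because $S'\preceq S_J^{\otimes(r-1)}\otimes I$.

Now take the term of (6) indexed by $(J,J')$, and put $j'=|J'|$ and $i=\min(j,j')$. Apply $\operatorname{tr}(HH')\le\|H\|_{\rm op}\operatorname{tr}H'$, taking the trace of the factor with fewer identity slots. The term is at most

$$
\sigma^{2(j+j')}N_jN_i^{r-1}(3\varepsilon)^{\ell-j}
\le e^{r\ell}(\sigma^2\mu^{r/2})^{j+j'}(3\varepsilon)^{\ell-j}
\le(3e^r\varepsilon)^\ell.
$$

The first inequality uses $j+(r-1)i\le\frac r2(j+j')$. Summing over the $4^\ell$ pairs proves (5).

**(b) A lower bound on the unweighted norm.** We return to the actual inputs and claim that

$$
\mathbb E\log\|v_L\|^2\ge-C\ell L.\tag{7}
$$

First, every fixed tensor $a$ satisfies

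$$
\mathbb E\log\langle a,Y_i\rangle^2\ge\log\langle a,T\rangle^2-C.\tag{8}
$$

To see this, take $\|a\|=1$ and write $\langle a,Y_i\rangle=x+W+\sigma_0G$. Here $x=\langle a,T\rangle$, $\mathbb EW^2\le\sigma_0^2$, and $G$ is an independent standard Gaussian. For all real $b$,

$$
\mathbb E\log(b+\sigma_0G)^2\ge\log\max(b^2,\sigma_0^2)-C,
$$

since the difference of the two logarithmic terms is continuous in $b/\sigma_0$ and vanishes at infinity. This proves (8) if $|x|\le\sigma_0$. Otherwise put $y=x^2/\sigma_0^2>1$. Chebyshev's inequality gives $\mathbb P(|W|>|x|/2)\le4/y$, so

$$
\mathbb E\log\max\{(x+W)^2,\sigma_0^2\}\ge\log(x^2/4)-(4/y)\log y.
$$

This proves (8) in general.

Next, a best approximation to $T$ with all mode ranks at most $k$ has at most $k^r$ nonzero coordinates in a suitable orthonormal product basis. If $\varepsilon\le k^{-r}/16$, there are thus unit vectors $u_s$ with

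$$
\langle T,u_1\otimes\cdots\otimes u_r\rangle\ge k^{-r/2}-2\sqrt\varepsilon\ge k^{-r/2}/2.
$$

Their $\ell$-th tensor powers are symmetric. So $\mathcal M=ST^{\otimes\ell}S'$ has $\|\mathcal M\|_{\rm op}\ge(k^{-r/2}/2)^\ell$. Let $z$ be a top unit eigenvector of $\mathcal M\mathcal M^\top$.

Given $v_0$, the scalar $\langle z,v_L\rangle$ is multilinear in the $2\ell L$ inputs. Use (8) conditionally to replace them by $T$ one at a time. All positive parts of the logarithms are integrable, so

$$
\mathbb E\log\langle z,v_L\rangle^2\ge4L\log\|\mathcal M\|_{\rm op}+\mathbb E\log\langle z,v_0\rangle^2-C\ell L.
$$

Writing $v_0$ as a normalized Gaussian vector gives

$$
\mathbb E\log\langle z,v_0\rangle^2\ge-2-\log N_\ell\ge-2-2\ell L.
$$

This proves (7). The same argument shows that every $\log\|v_t\|^2$ is integrable.

**(c) Comparison.** Put $\pi_t=\|(P\otimes I)v_t\|^2/\|v_t\|^2$. Since $v_t$ is symmetric and $\log\Lambda=(\log\varepsilon)P$, Jensen's inequality in an eigenbasis of $\Lambda^{\otimes\ell}$ gives

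$$
\log\langle v_t,\Lambda^{\otimes\ell}v_t\rangle\ge\log\|v_t\|^2+\ell\pi_t\log\varepsilon.
$$

By (5) and conditional Jensen, the left side has expectation at most $\mathbb E\log\|v_{t-1}\|^2+\ell\log(12e^r\varepsilon)$. Sum over $t$ and use (7):

$$
\log(1/\varepsilon)\cdot\frac1L\sum_{t=1}^L\mathbb E(1-\pi_t)\le\log(12e^r)+C.
$$

For small enough $\varepsilon$, the average of $\mathbb E\pi_t$ is at least $1/2$. This average equals $\mathbb E\|Pw\|^2$. Finally, $\|w^\top T\|^2\ge(\varepsilon/k)\|Pw\|^2$. ∎

### A.2 Estimating the whole tensor

Put $q=1-\varepsilon/(2k)$, and let $R$ be the least positive integer with $q^R\le\zeta^2$. Then $R\le C\log(2/\zeta)$.

Fix a mode and start with the subspace $W=\{0\}$. In round $t=1,\dots,R$, form $2\ell L$ means of fresh blocks of size

$$
b_t=\lceil\mu^{r/2}\zeta^{-2}q^{(R-t)/2}\rceil.
$$

Apply $I-P_W$ to each mean along the chosen mode, where $P_W$ projects onto $W$. Run the lifted iteration with $\sigma_0^2=1/b_t$, and add its output to $W$.

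Let $a_t=\|(I-P_W)T\|^2$ after round $t$. If $T'$ is the residual before that round, then $a_t\le a_{t-1}-\|w^\top T'\|^2$ and $\operatorname{dist}_k(T')\le\operatorname{dist}_k(T)$. Lemma 6 applies whenever

$$
a_{t-1}\ge\Theta_t:=\varepsilon^{-1}\{\operatorname{dist}_k(T)^2+2\mu^{r/2}/b_t\}.
$$

Otherwise $a_t\le\Theta_t$. So $\mathbb Ea_t\le q\,\mathbb Ea_{t-1}+\Theta_t$, and

$$
\mathbb Ea_R\le q^R+\sum_tq^{R-t}\Theta_t\le C\{\operatorname{dist}_k(T)^2+\zeta^2\}.
$$

Do this for each mode to obtain $W_1,\dots,W_r$. Let $\hat T$ be the projection onto $\bigotimes_sW_s$ of a mean of $\lceil R^r\zeta^{-2}\rceil$ fresh samples. Given the subspaces, its squared bias is at most the sum of the $r$ final values $a_R$. Its variance is at most $\zeta^2$, since $\dim W_s\le R$. This is the stated error bound.

The rounds use $2r\ell L\sum_tb_t\le C\ell L\mu^{r/2}\zeta^{-2}$ samples, which gives the stated sample size. All arrays have size $m^{O(r\ell)}$, and symmetrization averages entries that share the same sorted index. This gives the running time. ∎

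## B Proof of Theorem 3

Each node lies in at most $2^d$ nonzero potentials. So the conditional density of any bounded number of coordinates, given the rest, lies between $c$ and $C$. Consequently

$$
\|P_tg\|_f\le C\|g\|_f\ \text{ for all }g,\qquad c\|g\|\le\|g\|_f\le C\|g\|,\tag{9}
$$

where the second statement is for $g$ depending on at most $\max(r,d+1)$ coordinates.

### B.1 The pilot

**Lemma 7.** *Let $\omega_0\in(0,1)$ be a constant. From $n=O(\log(p/\delta))$ samples, in time $p^{O(r)}\operatorname{poly}(n)$, one can compute centred step functions $\eta_A^0$ on a fixed grid with the following property. With probability at least $1-\delta$, $\|\eta^0_A-\eta_A\|_\infty\le\omega_0$ for all $A$, and $\eta_A^0=0$ whenever $\eta_A=0$.*

*Proof.* Let $\tau\in(0,1)$ be a small constant; $C$ does not depend on it. For $j\le r$, let $\mathcal H_j$ be the set of centred functions on $[0,1]^j$ with Hölder norm at most $\lambda$. By compactness and grid averaging, there is a finite set of centred step functions, containing zero, within uniform Hausdorff distance $\tau$ of $\mathcal H_j$. Call its elements atoms.

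Fix a node $s$. Let $N[s]$ be its closed neighbourhood and $h=\sum_{A\ni s}\eta_A$. For a node set $H\ni s$, define

$$
\mathcal G(H)=2^d\operatorname{conv}\{a(x_A):\ s\in A\subseteq H,\ |A|\le r,\ a\text{ an atom}\}.
$$

Consider the screening loss $\mathcal L(g)=\mathbb Ee^{-g(X)}$ of [24]. Since $fe^{-h}$ does not depend on $x_s$ and $P_s(g-h)=0$, we have $\mathbb E[e^{-h}(g-h)]=0$. Taylor's theorem then gives

$$
c\|g-h\|_f^2\le\mathcal L(g)-\mathcal L(h)\le C\|g-h\|_f^2\quad\text{on }\mathcal G([p]).\tag{10}
$$

The class $\mathcal G([p])$ is the convex hull of $O_\tau(p^r)$ uniformly bounded functions. By symmetrization, contraction and bounded differences, $O_\tau(\log(p/\delta))$ samples make the empirical loss uniformly $\tau^2$-close to $\mathcal L$, for all $s$, with probability $1-\delta$. We work on this event.

Let $g_H$ minimize the empirical loss on $\mathcal G(H)$ to within $\tau^2$, and call its empirical loss $\hat{\mathcal L}(H)$. A constant number of Frank–Wolfe steps finds it. If $H\supseteq N[s]$, then (10) gives $|\hat{\mathcal L}(H)-\mathcal L(h)|\le C_1\tau^2$. Hence

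$$
\hat H=\{s\}\cup\{t\ne s:\ \hat{\mathcal L}([p]\setminus t)>\hat{\mathcal L}([p])+2C_1\tau^2\}
$$

is contained in $N[s]$.

For $t\notin\hat H$, the function $g=g_{[p]\setminus t}$ satisfies $\|g-h\|_f\le C\tau$ and $(I-P_t)g=0$. By (9), $\|(I-P_t)h\|\le C\tau$. Orthogonality gives $\|\eta_A\|\le C\tau$ for every $A$ containing both $s$ and $t$.

Thus $\mathcal G(\hat H)$ has an element within $C\tau$ of $h$ in $\|\cdot\|_f$, and (10) gives $\|g_{\hat H}-h\|_f\le C\tau$. This difference depends only on $x_{N[s]}$. By (9) and orthogonality, each centred component $g_A$ of $g_{\hat H}$ satisfies $\|g_A-\eta_A\|\le C\tau$, for $A\ni s$.

Also, $g_A-\eta_A$ is uniformly within $C\tau$ of $(2^d+1)\mathcal H_{|A|}$. On that compact set, convergence to zero in $L^2$ implies uniform convergence. So $\|g_A-\eta_A\|_\infty\le\omega_0/2$ when $\tau$ is small enough.

For each $A$, take the component computed at $s=\min A$, and replace it by zero if its supremum norm is at most $\omega_0/2$. ∎

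### B.2 Reduction to tensor estimation

A *denoiser of cost $D\ge m$* is a procedure with the following property, for all $|A|\le r$ and $m^{-\beta}\le\zeta\le1$. It receives $CD\zeta^{-2}$ i.i.d. tensors in $V^{\otimes A}$, with mean $T$ satisfying $\|T\|\le C$ and covariance at most $CI$. It returns $\hat T$ with

$$
\mathbb E\|\hat T-\Pi_A\eta_A\|^2\le C\{\|T-\Pi_A\eta_A\|^2+\zeta^2\}.\tag{11}
$$

For $|A|=1$, the sample mean suffices. For $|A|\ge2$, equation (2) gives $\operatorname{dist}_k(T)\le\|T-\Pi_A\eta_A\|$. Since $\log^r(2/\zeta)\le Cm$, Theorem 2 supplies, after rescaling, a denoiser of cost

$$
D=m\,(m/\ell)^{r/2-1}\log(em/\ell).\tag{12}
$$

**Proposition 8.** *Given a denoiser of cost $D$, one can compute estimates from $CDm^{2\beta}\log(p/\delta)$ samples such that, with probability at least $1-\delta$, for every $A$,*

$$
\|\hat\eta_A-\eta_A\|\le Cm^{-\beta},\qquad\|\hat\eta_A-\eta_A\|_\infty\le1,\qquad \eta_A=0\Rightarrow\hat\eta_A=0.
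$$

*The number of denoiser calls and the remaining work are both $p^{O(r)}n^C$.*

*Proof.* Let $K\ge1$ be a constant chosen below. Put $\omega=K^{-r}$, and run Lemma 7 with $\omega_0=2^{-r-1}\omega$. For $\epsilon\in(0,1]$, write $\epsilon_j=K^{r-j}\epsilon$ for $j\le r$, and $\epsilon_{r+1}=0$. We maintain centred step functions $g_A$ with

$$
\|g_A-\eta_A\|\le\epsilon_{|A|},\qquad\|g_A-\eta_A\|_\infty\le\omega,\qquad\eta_A=0\Rightarrow g_A=0.\tag{13}
$$

The pilot satisfies (13) with $\epsilon=1$. We show that a round on fresh data halves $\epsilon$ whenever $\epsilon\ge Km^{-\beta}$. The constants in (14) and (15) below do not depend on $K$.

**(a) Moments of the screened tensor.** Fix $A$, and put

$$
\nu=f\exp\Big\{-\sum_{F\cap A\ne\emptyset}\eta_F\Big\},\qquad z=\int\nu,\qquad\Delta=\sum_{F\cap A\ne\emptyset}(\eta_F-g_F).
$$

The function $\nu$ does not depend on $x_A$, and $cf\le\nu\le Cf$. Also $f\chi_A=\nu e^\Delta$, $|\Delta|\le C\omega$ and $\|\Delta\|_f\le C\epsilon_1$.

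At the pilot, $|\mathbb E\chi_A-z|\le C\omega$. Hoeffding's inequality, with $O(\log(p/\delta))$ samples, gives $|\hat z_A-z|\le C\omega$ for all $A$ with probability $1-\delta$. Since $c\le\chi_A\le C$, we have $\hat z_A\ge c$. By (9) and Bessel's inequality, the tensor $\xi$ in (4) has covariance at most $CI$ and mean $T$ with $\|T\|\le C$.

The projector $\Pi_A$ annihilates every function that is constant in some coordinate of $A$. Writing $e^\Delta=1+\Delta+(e^\Delta-1-\Delta)$ therefore gives

$$
T-\Pi_A\eta_A=\Big(\frac z{\hat z_A}-1\Big)\Pi_A(\eta_A-g_A)+\frac1{\hat z_A}\Pi_A\int\nu\Big\{\sum_{F\supsetneq A}(\eta_F-g_F)+e^\Delta-1-\Delta\Big\}dx_{-A}.
$$

By Cauchy–Schwarz, $\|\int\nu h\,dx_{-A}\|\le C\|h\|_f$ for every $h$. Moreover $|e^\Delta-1-\Delta|\le C\omega|\Delta|$. Hence

$$
\|T-\Pi_A\eta_A\|\le C(\epsilon_{|A|+1}+\omega\epsilon_1).\tag{14}
$$

**(b) One round.** Run the denoiser with $\zeta=\epsilon/K$ on $O(\log(p/\delta'))$ independent batches. Select the output that is the centre of the smallest ball containing a majority of the outputs, as in [9]. If a majority lie within distance $\varrho$ of the target, the selected output lies within $3\varrho$. By Markov's and Hoeffding's inequalities, its squared error obeys the bound in (11), with a larger constant, for all $A$ with probability $1-\delta'$.

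Jackson's approximation theorem gives $\|\eta_A-\Pi_A\eta_A\|\le Cm^{-\beta}$. Fix a refinement of the pilot grid, with $\operatorname{poly}(m)$ cells, on which averaging changes each $\eta_A$ by at most $m^{-\beta}$. Average the selected output over this grid to obtain $\tilde g_A$. Then

$$
\|\tilde g_A-\eta_A\|\le C_2(\epsilon_{|A|+1}+\omega\epsilon_1+\zeta+m^{-\beta}).\tag{15}
$$

Each of the four terms in parentheses is at most $\epsilon_{|A|}/K$. Taking $K=\max(16C_2,1)$ makes the error at most $\epsilon_{|A|}/4$.

Clip $\tilde g_A$ pointwise to $[\eta_A^0-\omega_0,\eta_A^0+\omega_0]$, and then apply $Q_A$. Neither operation increases the $L^2$ error. The uniform error becomes at most $2^{r+1}\omega_0=\omega$.

Finally, replace the result by zero if its norm is at most $\epsilon_{|A|}/4$ and $\eta^0_A=0$. This happens whenever $\eta_A=0$. Whenever it happens, $\|\eta_A\|\le\epsilon_{|A|}/2$ and $\|\eta_A\|_\infty\le\omega_0$. So (13) holds with $\epsilon/2$.

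**(c) Total cost.** Stop when $\epsilon<Km^{-\beta}$. All errors are then at most $K^rm^{-\beta}$. In the $i$-th round from the end, take $\delta'=2^{-i}\delta$. That round uses at most

$$
C4^{-i}Dm^{2\beta}\{i+\log(p/\delta)\}
$$

samples. Summing over $i$ and rescaling $\delta$ completes the proof. ∎

### B.3 Reusing the statistics

**Lemma 9.** *Suppose we are given subspaces $W_s\subseteq V$ of dimension at most $C$, with $\|P_{W_s}u\|\ge\|u\|/2$ for all $u\in U_s$. Then there is a polynomial-time denoiser of cost $m$.*

*Proof.* Let $|A|\ge2$ and $T_0=\Pi_A\eta_A$. Since $W_s\subseteq V$, the assumed inequality also holds on the projection of $U_s$ onto $V$.

For $s\in A$, let $R_s$ apply $P_{W_t}$ along every mode $t\ne s$. Its range has dimension at most $Cm$. So a mean $\bar\xi$ of $Cm\zeta^{-2}$ samples satisfies

$$
\mathbb E\|R_s(\bar\xi-T_0)\|^2\le C(\|T-T_0\|^2+\zeta^2).
$$

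Let $W_s'$ be the column space of the mode-$s$ unfolding of $R_s\bar\xi$. It has dimension at most $C$. Along mode $s$, equation (2) and the assumption give

$$
\|(I-P_{W_s'})T_0\|\le2^{r-1}\|(I-P_{W_s'})R_sT_0\|\le2^{r-1}\|R_s(T_0-\bar\xi)\|.
$$

Project a fresh sample mean onto $\bigotimes_sW_s'$. This space has bounded dimension, so (11) follows. ∎

### B.4 Completion of the proof

If $\vartheta\le\alpha$, apply Proposition 8 with the cost (12) and $m=\lceil C\alpha^{-1/\beta}\rceil$.

If $\vartheta>\alpha$, first do the same at accuracy $\alpha_1=2^{-d}\vartheta/8$. This accounts for the second term in the sample size. Now take $m=\lceil C\alpha^{-1/\beta}\rceil$, with $C$ large enough that also $\|\eta_A-\Pi_A\eta_A\|\le\alpha_1$. Build $\hat M_s$ from the functions $\Pi_A\hat\eta_A$ in the same way as $M_s$. At most $2^d$ terms are nonzero, so $\|\hat M_s-M_s\|_{\rm op}\le\vartheta/4$.

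Let $W_s\subseteq V$ be spanned by the left singular vectors of $\hat M_s$ for its $k$ largest nonzero singular values, or for all of them if there are fewer. Since $M_s$ has rank at most $k$, Weyl's inequality gives $\|(I-P_{W_s})M_s\|_{\rm op}\le\vartheta/2$. Every $u\in U_s$ equals $M_sy$ for some $\|y\|\le\|u\|/\vartheta$. Hence $\|(I-P_{W_s})u\|\le\|u\|/2$.

Lemma 9 and Proposition 8 now give accuracy $\alpha$ in polynomial time from $C\alpha^{-2-1/\beta}\log(p/\delta)$ fresh samples.

For the divergence, put $\Delta=\sum_A(\hat\eta_A-\eta_A)$ and $f_t\propto fe^{t\Delta}$. For $0\le t\le1$, the density $f_t$ has bounded potentials and degree at most $d$, so it satisfies (9). The sum has at most $2^dp$ nonzero terms. Therefore

$$
\mathrm{KL}(f\,\|\,\hat f)=\int_0^1(1-t)\operatorname{Var}_{f_t}(\Delta)\,dt\le Cp^2\alpha^2.\qquad∎
$$

## C Proof of Theorem 5

Fix a smooth function $b$ with compact support in $(0,1)$, such that $|b|\le1$, $b(1-t)=-b(t)$, and $b=1$ on $I_0=[1/8,3/8]$. For $\sigma\in\{\pm1\}^m$, put

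$$
B_\sigma(x)=\sum_{a=1}^m\sigma_a\,b(mx-a+1).
$$

Each density below has a single potential $\eta=\eta_{[r]}$, which is a product of mean-zero univariate functions. It satisfies condition 1 of Definition 1 with scalar statistics, and its visibility is $\|\eta\|$. Coordinates beyond the first $r$ are independent and uniform. The constant $c_0\in(0,1]$ is small enough for condition 3 to hold.

**(a) The statistical bound.** Take

$$
\eta=c_0\{b(x_1)+m^{-\beta}B_\sigma(x_1)\}\prod_{s=2}^rb(x_s).
$$

For $m\ge8$, the visibility is at least $c$. The Varshamov–Gilbert lemma [20] gives at least $2^{m/8}$ sign vectors at pairwise Hamming distance at least $m/8$. Their potentials are $cm^{-\beta}$-separated in $L^2$. They differ uniformly by at most $2m^{-\beta}$, so the pairwise divergences are at most $Cm^{-2\beta}$.

Choose $m\asymp\alpha^{-1/\beta}$ so that the separation exceeds $2\alpha$. Fano's inequality gives $nm^{-2\beta}\ge cm$, as required.

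**(b) The computational bound.** The use of XOR as a barrier for tensor estimation follows [2]. Here the equations must be converted into exact samples from an Expxorcist density.

Put $\rho=m^{-\beta}$, $\theta=c_0\rho$ and $\psi(t)=\prod_{s=1}^rb(t_s)$. Given an equation $(a,y)$, draw $t\in[0,1]^r$ with density proportional to

$$
\cosh(\theta\psi(t))+(y/\rho)\sinh(\theta\psi(t)),\tag{16}
$$

and output $X_s=(a_s-1+t_s)/m$. Expression (16) is nonnegative because $\tanh\theta\le\rho$. Its integral does not depend on $y$, because $b$ is odd about $1/2$. It is bounded, so rejection sampling takes constant expected time.

Under the planted law, write $\sigma(a)=\prod_s\sigma_{s,a_s}$. Averaging (16) over $y$ gives $\exp\{\theta\sigma(a)\psi(t)\}$. So, given the secret, the outputs are exactly i.i.d. from the density with potential

$$
\eta=\theta\prod_{s=1}^rB_{\sigma_s}(x_s).
$$

This is a sum of disjointly supported bumps of width $1/m$, and has Hölder norm at most $C\theta m^\beta\le\lambda$.

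Let $\mathcal B$ be the set of points whose within-cell coordinates lie in $I_0^r$. It has volume $4^{-r}$, and $\eta=\theta\sigma(a)$ on it. Put $u=2^{-r}\theta/4$. Then $\|\eta\|\ge u$, so the density belongs to $\mathcal E(u)$.

Run the supposed estimator on these samples, stopping it at its time limit. If $\|\hat\eta-\eta\|\le u$, the sign of $\hat\eta$ is wrong on at most a fraction $1/16$ of $\mathcal B$.

For a fresh equation $(a,y)$, draw $x$ uniformly from the part of $\mathcal B$ in cell $a$. On the event that the estimator is accurate, $y\operatorname{sign}\hat\eta(x)$ has mean at least $7\rho/8$. Under the null its mean is zero, whatever $\hat\eta$ is. By Chebyshev's inequality, averaging $C\rho^{-2}$ such values and thresholding at $\rho/2$ gives a test that is correct with probability at least $0.8$ under both laws.

This test takes time $m^{O(m^\gamma)}$. For some $\epsilon'>0$ and all large $m$, it uses at most

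$$
u^{-2-\kappa/\beta+\epsilon}+Cm^{2\beta}\le m^{2\beta+\kappa-\epsilon'}
$$

equations. This contradicts Assumption 1.

For the statement about graphs, note that under the null each sample has density proportional to $\cosh(\theta\psi)$. Its $\chi^2$-divergence from the uniform density is at most $C\theta^4$. If $\beta\ge r/4$, then

$$
n\theta^4\le Cm^{r/2-2\beta-\epsilon'}\to0.
$$

The whole sample is then within total variation $o(1)$ of a uniform sample, whose graph is empty. The planted graph is not empty. Deciding between the two would again contradict Assumption 1. ∎

**Constant bias.** Suppose instead that we have $N$ equations of constant bias $\rho_0$. Generate each new equation by using an unused original with probability $\rho/\rho_0$, and a null equation otherwise. With probability $1-o(1)$, the supply suffices for $cN/\rho$ equations of bias $\rho$. Apply the reduction above, and perform the final sign test on a constant number of reserved original equations. Taking $N=m^{r/2-\epsilon'}$ with $\epsilon'$ small rules out $u^{-1-r/(2\beta)+\epsilon}$ samples in polynomial time, as stated in Section 5.
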